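\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\Var{\mathrm{Var}}
\def\Cov{\mathrm{Cov}}
\def\TV{\mathrm{TV}}
\def\cK{\mathcal{K}}
\def\cM{\mathcal{M}}
\def\eps{\varepsilon}

\title{Covariance estimation for short-range Gaussian processes\\ with arbitrary bounded drifts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask what high-frequency observations on $[0,T]$ reveal about the covariance kernel of a stationary Gaussian process when the integrated drift is known only to be bounded by $L$. The kernels are short-range, H\"older continuous at the origin, and twice differentiable elsewhere. Under a logarithmic mesh condition, the minimax risk for the whole kernel in the uniform norm is asymptotic to $L^2\log\log T/(2\log T)$. Conversely, any two kernels of the class at uniform distance $o(1/\{\log T(\log\log T)^6\})$ are made indistinguishable by uniformly small drifts. The minimax risk of every bounded covariance parameter is therefore governed by its modulus of continuity in the uniform norm, at a level determined up to a power of $\log\log T$. This yields the minimax exponents for the long-run variance and the spectral density. The converse rests on a new comparison theorem for Gaussian vectors whose covariance matrices are close entry by entry.
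\end{abstract}

\section{Introduction}
A stationary Gaussian process is a standard model for fluctuations around a deterministic trend; see Ibragimov and Rozanov~\cite{ir}. Following Shimizu~\cite{s25,s26}, we work with
\begin{equation}\label{model}
X_t=Z_t+m(t),\qquad m(t)=\int_0^t\mu(s)\,ds,
\end{equation}
where $Z$ is a centered stationary Gaussian process with kernel $K$. The data are $X_{t_i}$, $t_i=ih_n$, $i=0,\ldots,n$, and throughout
\begin{equation}\label{sampling}
h_n\to0,\qquad T_n=nh_n\to\infty.
\end{equation}
Our question is what can be learned about $K$ when nothing is known about $m$ except a bound on its size.

For smooth kernels, Shimizu~\cite{s25} estimates $K(0)$ and $-K''(0)$ without fitting the drift, provided $\mu$ and $\mu'$ decay faster than $t^{-2}$. Nonsmooth kernels and slower decay are left open there. Robustness to small trends is studied by Heyde and Dai~\cite{hd} and Ginovyan and Sahakyan~\cite{gs}, and Aza\"is et al.~\cite{abln} allow a mean that is smoother than the noise. In these works the drift is negligible. A persistent drift on the time scale of the noise is not negligible, and it makes sample covariances inconsistent.

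For independent observations, the noise variance can still be identified from the non-Gaussian shape of the signal; see Matias~\cite{mat}, Butucea and Matias~\cite{bm}, and Kim and Sen~\cite{ks}. The closest result is due to Kotekal~\cite{kot}, who obtains the minimax order $\log\log n/\log n$ for the variance of independent normal variables with bounded means. That problem has one parameter, and two variances always differ by the variance of a Gaussian variable, which the means can imitate. The difference of two kernels is generally not a covariance, and its positive and negative spectral parts can be far larger than the difference itself.

We give two results for a class of short-range kernels that contains the Gaussian, Ornstein--Uhlenbeck (OU), and Mat\'ern examples. First, if $|m|\le L$ and the mesh decreases at least like a suitable power of $1/\log T_n$, the whole kernel can be estimated with uniform error
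\[
\frac{L^2}{2}\,\frac{\log\log T_n}{\log T_n}\,(1+o(1)),
\]
and the constant is optimal. Uniform consistency remains possible for growing bounds $L_n$ exactly when $L_n=o(\sqrt{\log T_n})$.

Our main result says that essentially nothing more can be learned. \emph{Every} pair of kernels in the class at uniform distance $(\log T_n)^{-1-\delta}$ is confounded by bounded drifts, whatever the shape of the difference. Minimax estimation of any bounded parameter over any submodel thus reduces, up to powers of $\log\log T_n$ in the resolution, to a deterministic continuity question. The proof constructs a positive, compactly supported, almost exact solution of a heat equation with an indefinite coefficient matrix.

Section~\ref{sec:est} treats estimation of the kernel, and Section~\ref{sec:ind} states the converse. Section~\ref{sec:par} derives rates for covariance parameters. All proofs are in Section~\ref{sec:proofs}.

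\paragraph{Notation.}
We write $\|\cdot\|_\infty$ for the supremum norm, $|\cdot|$ for the Euclidean norm, and $\TV(U,V)$ for the total variation distance between the laws of $U$ and $V$. Positive constants $c,C$ can differ between occurrences. The Hermite polynomials are defined for real $u$ by $\sum_jH_j(x;u)z^j/j!=e^{zx-uz^2/2}$, and $H_j(x)=H_j(x;1)$. Random drifts serve only as priors in lower bounds and are always independent of the Gaussian noise.

\section{Estimation of the kernel}\label{sec:est}
\subsection{Assumptions and estimators}
Fix $\gamma\in(0,1]$ and $A>0$. Let $\cK$ be the class of continuous covariance kernels satisfying the following conditions.
\begin{description}
\item[(K1)] $K(0)\ge1/A$ and $|K(u)|\le A(1+|u|)^{-1-\gamma}$.
\item[(K2)] $K$ is twice continuously differentiable on $\R\setminus\{0\}$. For $j=1,2$,
\[
|K^{(j)}(u)|\le A|u|^{\gamma-j}\quad(0<|u|\le1),\qquad
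|K^{(j)}(u)|\le A|u|^{-1-\gamma}\quad(|u|\ge1).
\]
\end{description}
We take $A$ so large that $K_0(u)=e^{-u^2}$ satisfies these conditions with $A/2$. Each Gaussian, OU, Mat\'ern, or integrable rational quadratic kernel belongs to $\cK$ for suitable $A,\gamma$. Let $\cM_n(L)$ consist of all $m$ in \eqref{model} with $\sup_{0\le t\le T_n}|m(t)|\le L$. Both the periodic and the directly Riemann integrable drifts of \cite{s25} lie in such a class.

For a sample $Y=(Y_1,\ldots,Y_{n'})$ and an integer $r\ge1$, define
\begin{equation}\label{root}
M_j(u)=\frac1{n'(2j-1)!!}\sum_iH_{2j}(Y_i;u),\qquad
\widehat v_r(Y)=\inf\Big\{u\ge0:\min_{1\le j\le r}M_j(u)\le0\Big\}.
\end{equation}
Thus $\widehat v_1$ is the sample second moment. The definition is a relative of Lindsay's smallest root of a moment determinant~\cite{lin}; see also Wu and Yang~\cite{wy}.

For a drift bound $L_n$ with $L_n^2<\log T_n$, put
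\begin{equation}\label{eps}
\kappa_n=\frac{\log T_n}{\log(L_n^{-2}\log T_n)},\qquad
\eps_n=\frac{L_n^2}{2\kappa_n},\qquad r_n=\lfloor\kappa_n/2\rfloor .
\end{equation}
Use the lags $u_l=lh_n\lceil\eps_n^{2/\gamma}/h_n\rceil$, $l\ge0$. For $u_l\le1/\eps_n$, form $Y_i^\pm=(X_{t_i}\pm X_{t_i+u_l})/2$, $1\le i\le n/2$, and set
\[
\widehat K_n(u)=\widehat v_{r_n}(Y^+)-\widehat v_{r_n}(Y^-),\qquad u_l\le|u|<u_{l+1},
\]
truncated to $[-A,A]$. Elsewhere set $\widehat K_n=0$.

\subsection{Minimax risk}
Let $R_n(L)=\inf_{\widetilde K}\sup_{K\in\cK,\,m\in\cM_n(L)}\E\|\widetilde K-K\|_\infty$, with the infimum over all estimators.

\begin{thm}[Exact uniform risk]\label{thm:risk}
Suppose $\inf_nL_n>0$, $L_n^2=o(\log T_n)$, and $h_n^\gamma=o(\eps_n)$. Then $R_n(L_n)/\eps_n\to1$, and $\widehat K_n$ attains this limit. For all $\delta,p>0$, uniformly over $\cK\times\cM_n(L_n)$,
\begin{equation}\label{tail}
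\P\{\|\widehat K_n-K\|_\infty>(1+\delta)\eps_n\}=O((\log T_n)^{-p}).
\end{equation}
The lower bound on $R_n(L_n)$ does not need the condition on $h_n$.
\end{thm}

\begin{cor}[Growth threshold]\label{cor:threshold}
For positive $L_n$, $R_n(L_n)\to0$ if and only if $L_n=o(\sqrt{\log T_n})$.
\end{cor}

\section{Indistinguishable kernels}\label{sec:ind}
The lower bound in Theorem~\ref{thm:risk} comes from one specially chosen pair of kernels. It leaves open whether other features of $K$ can be resolved more finely. The next theorem applies to all pairs. Its basic case is $\nu=0$; larger $\nu$ gives smooth drifts for smooth kernels.

\begin{thm}[Uniformly close kernels]\label{thm:main}
Fix an integer $\nu\ge0$ and put $\mathcal D=(1-d^2/du^2)^\nu$. Let $K_n,K_n^*\in C^{2\nu}(\R)$ be covariance kernels with variances at least $1/A$. Suppose $\mathcal DK_n,\mathcal DK_n^*\in\cK$ and
\begin{equation}\label{close}
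\|\mathcal DK_n-\mathcal DK_n^*\|_\infty\,\log T_n\,(\log\log T_n)^6\to0 .
\end{equation}
Let $Z^n,Z^{*n}$ have kernels $K_n,K_n^*$. Then there are constants $\delta_n\to0$ and random functions $m_n,m_n^*\in C^\nu[0,T_n]$, vanishing at zero, whose derivatives of orders $0,\ldots,\nu$ are bounded by $\delta_n$ and for which
\[
\TV(Z^n+m_n,\ Z^{*n}+m_n^*)\to0\quad\text{on }C[0,T_n].
\]
\end{thm}

The conclusion concerns whole paths, so it holds at every sampling frequency. For $\nu=0$, linear interpolation at the $t_i$ puts the drifts in the form \eqref{model} without changing the data. The finite-dimensional fact behind the theorem is as follows.

\begin{thm}[Gaussian comparison]\label{thm:compare}
There is an absolute constant $C$ with the following property. Let $G,G^*$ be centered Gaussian vectors in $\R^d$ whose covariance matrices differ by at most $\eta$ in every entry, and let $k\ge d$. Then there are random vectors $Y,Y^*$, independent of $G,G^*$, such that
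\[
\|Y\|_\infty,\ \|Y^*\|_\infty\le C\sqrt{k\eta}\,\log(2d),\qquad
\TV(G+Y,\ G^*+Y^*)\le e^{-k}.
\]
The covariance matrices may be singular.
\end{thm}

\begin{remark}[Size of the shifts]
The order $\sqrt{k\eta}$ is necessary, as $d=1$ and $G^*=0$ show. The obvious construction adds Gaussian vectors that equalize the covariances and then truncates them. If the difference is $\eta$ times a symmetric Hadamard matrix, its trace norm is $\eta d^{3/2}$, so some added coordinate has variance at least $\eta\sqrt d/2$. That construction therefore costs $d^{1/4}$ in place of $\log(2d)$. The gap parallels the one between differences of semidefinite forms and differences of convex functions in Kalton et al.~\cite{kkv}.
\end{remark}

\section{Recovering covariance parameters}\label{sec:par}
In this section $L>0$ is fixed and $h_n^\gamma=o(\eps_n)$, where $\eps_n\sim L^2\log\log T_n/(2\log T_n)$. Put $\eta_n=1/\{\log T_n(\log\log T_n)^7\}$. For a nonempty submodel $\mathcal F\subset\cK$ and a bounded map $\theta$ from $\mathcal F$ into a space with metric $\varrho$, define
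\begin{align*}
\omega(\eta)&=\sup\{\varrho(\theta(K),\theta(K^*)):K,K^*\in\mathcal F,\ \|K-K^*\|_\infty\le\eta\},\\
\mathcal R_n(\theta)&=\inf_{\widehat\theta}\sup_{K\in\mathcal F,\,m\in\cM_n(L)}\E\,\varrho(\widehat\theta,\theta(K)).
\end{align*}
Describing minimax risks through a modulus goes back to Donoho and Liu~\cite{dl}. Here no convexity or linearity is needed.

\begin{thm}[Reduction to a modulus]\label{thm:modulus}
For every $p>0$,
\[
(\tfrac12-o(1))\,\omega(\eta_n)\le\mathcal R_n(\theta)\le\omega(3\eps_n)+O((\log T_n)^{-p}).
\]
\end{thm}

\begin{cor}[Long-run variance and spectral density]\label{cor:spec}
Let $\beta\ge1+\gamma$ and $\mathcal F=\{K\in\cK:|K(u)|\le A(1+|u|)^{-\beta}\}$, with $A$ so large that $K_0$ obeys this bound with $A/2$. The minimax risk is $(\log T_n)^{-a+o(1)}$, where
\[
a=\begin{cases}
1-1/\beta&\text{for the long-run variance }\int_\R K(u)\,du,\\
1-(1-1/p)/\beta&\text{for the spectral density in }L^p[-1,1],\ 2\le p\le\infty,\\
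1-1/(2\beta)&\text{for the spectral density in }L^p[-1,1],\ 1\le p\le2.
\end{cases}
\]
The exponents are unchanged if a fixed number of derivatives of $m$ are also bounded by $L$.
\end{cor}

\begin{remark}
The case $p=1$ shows why Theorem~\ref{thm:main} is needed. Imitating an added Gaussian process of variance $O(\eps_n)$ moves the spectral density by only $O(\eps_n)$ in $L^1$. Bounded drifts conceal changes that are larger by a power of $\log T_n$.
\end{remark}

\begin{cor}[Gaussian and OU kernels]\label{cor:gauss}
Let $K(u)=ae^{-bu^2/2}$ or $ae^{-b|u|}$, with $(a,b)$ in a nondegenerate compact rectangle in $(0,\infty)^2$. The minimax risk for each of $a$ and $b$ lies between $c\eta_n$ and $C\eps_n$ for large $n$, even if the other parameter is known. For the Gaussian kernel this remains true if a fixed number of derivatives of $m$ are also bounded by $L$.
\end{cor}

\section{Proofs}\label{sec:proofs}
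\subsection{Preliminary bounds}
If $Z$ has kernel $K$, the function $K$ has Cameron--Martin norm $\sqrt{K(0)}$. Conditioning on an independent random function $V$ gives
\begin{equation}\label{anchor}
\TV\big(Z+V,\ Z+V-V(0)K/K(0)\big)\le\E|V(0)|/\sqrt{K(0)} .
\end{equation}
We use this to make drifts vanish at zero. We also use the two-point bound. If kernels $K,K^*$, each with a prior on admissible drifts, produce data laws at total variation distance $\tau$, then the maximal risk of any estimator is at least
\begin{equation}\label{twopoint}
\tfrac12(1-\tau)\,\varrho(\theta(K),\theta(K^*)).
\end{equation}

\subsection{Proof of Theorem~\ref{thm:compare}}
The next lemma is the main step. It uses the smooth maximum familiar from Gaussian comparison inequalities, as in Chernozhukov et al.~\cite{cck}. It also uses the positivity of the partition function of a repulsive gas at small negative activity; see Scott and Sokal~\cite{ss}. We prove the version we need.

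\begin{lem}[Indefinite heat flow]\label{lem:flow}
Let $B$ be a symmetric $d\times d$ matrix with $|B_{ij}|\le\eta$, where $\eta>0$, and let $k\ge d$. There are probability densities $p_\tau$, $0\le\tau\le1$, smooth in $(\tau,y)$ and supported in $\{\|y\|_\infty\le C\sqrt{k\eta}\log(2d)\}$, such that
\begin{equation}\label{flow}
\Big\|\partial_\tau p_\tau-\frac12\sum_{i,j}B_{ij}\partial_i\partial_jp_\tau\Big\|_{L^1}\le e^{-k}.
\end{equation}
\end{lem}

\begin{proof}
Let $\Lambda\ge1$ be an absolute constant, chosen at the end. Until then, constants $C$ do not depend on it. After rescaling $y$, we may assume $\eta=1/(16\Lambda k)$. It then suffices to obtain support in $\{\|y\|_\infty\le\log(2d)+\Lambda+1\}$.

\emph{An exact solution in one more variable.}
Let $\alpha,\beta$ range over $\{\pm e_1,\ldots,\pm e_d\}$ and put $w_{\alpha\beta}=\eta-\alpha^\top B\beta\in[0,2\eta]$. For $z=(z_\alpha)$ define
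\[
F_\tau(z)=\sum_{q\ge0}\frac{(-1)^q}{q!}\sum_{\alpha_1,\ldots,\alpha_q}
z_{\alpha_1}\cdots z_{\alpha_q}\exp\Big(-\frac\tau2\sum_{l,l'=1}^qw_{\alpha_l\alpha_{l'}}\Big).
\]
Since $w\ge0$, this series and its termwise derivatives converge locally uniformly for $\tau\ge0$. On $\R\times\R^d$ set
\[
z_\alpha=e^{y_0+\alpha^\top y},\qquad
u_\tau(y_0,y)=e^{\tau\eta k^2/2+ky_0}F_\tau(z),\qquad
\mathcal L=\frac12\sum_{i,j=1}^dB_{ij}\partial_i\partial_j-\frac\eta2\partial_0^2+\eta k\,\partial_0 .
\]
With $a=\sum_l\alpha_l$, the function $e^{(k+q)y_0+a^\top y}$ is an eigenfunction of $\mathcal L$ with eigenvalue
\[
\tfrac12(a^\top Ba-\eta q^2+\eta k^2)=\tfrac12\eta k^2-\tfrac12\sum_{l,l'}w_{\alpha_l\alpha_{l'}} .
\]
Hence $\partial_\tau u_\tau=\mathcal Lu_\tau$.

\emph{Positivity.}
Write $s=\sum_\alpha z_\alpha$. We claim that, for $z\ge0$ and $s\le2\Lambda k$,
\begin{equation}\label{positive}
e^{-2s}\le F_\tau(z)\le e^{-s/2},\qquad
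\tfrac12\le-\partial_{z_\alpha}\log F_\tau(z)\le e^{1/2}.
\end{equation}
Differentiating the series gives
\[
\partial_{z_\alpha}F_\tau(z)=-e^{-\tau w_{\alpha\alpha}/2}F_\tau(z^\alpha),\qquad
z^\alpha_\beta=e^{-\tau w_{\alpha\beta}}z_\beta .
\]
Suppose $F_\tau>0$ and all $-\partial_{z_\alpha}\log F_\tau\le2$ on the simplex $\{z\ge0,\ s\le s_0\}$, where $s_0\le2\Lambda k$. This simplex contains $z^\alpha$ whenever it contains $z$, so $F_\tau$ decreases there in each coordinate. Also $\sum_\beta(z_\beta-z^\alpha_\beta)\le2\eta s\le1/4$. Thus
\[
1\le F_\tau(z^\alpha)/F_\tau(z)\le e^{1/2}.
\]
Together with $F_\tau(0)=1$ and $e^{-\eta}\ge1/2$, this gives \eqref{positive} on the simplex. The supposition holds for $s_0=0$. Because $e^{1/2}<2$, the bounds just obtained show that the set of $s_0\in[0,2\Lambda k]$ for which it holds is open and closed. The claim follows.

\emph{Tails.}
Let $g(y)=\log\sum_\alpha e^{\alpha^\top y}$, so that $\log s=y_0+g(y)$. The function $g$ is convex, and
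\[
g(0)=\log(2d),\qquad g(y)\ge\|y\|_\infty,\qquad
\sum_i|\partial_ig|\le1,\qquad\sum_{i,j}|\partial_i\partial_jg|\le2 .
\]
From $g(y/2)\le\{g(y)+g(0)\}/2$ we obtain
\[
\int e^{k(g-g(0))/2}e^{-kg}\,dy\le\int e^{-kg(y/2)}\,dy=2^d\int e^{-kg}\,dy .
\]
We have $e^{ky_0}dy_0\,dy=s^{k-1}e^{-kg}\,ds\,dy$ and $F_0=e^{-s}$. Hence $I:=\int u_0=\Gamma(k)\int e^{-kg}dy$. Put $E=\{s\ge\Lambda k\}\cup\{g\ge g(0)+\Lambda\}$. By \eqref{positive}, Markov's inequality, and $d\le k$,
\begin{equation}\label{flowtail}
\frac1I\int_{E\cap\{s\le2\Lambda k\}}u_\tau
\le e^k\big(4^ke^{-\Lambda k/4}+2^{k+d}e^{-\Lambda k/2}\big)\le2(4e)^ke^{-\Lambda k/4}.
\end{equation}
For $\tau=0$ the same bound holds for the integral over all of $E$.

\emph{Cutoff.}
Fix a smooth $\chi_0:\R\to[0,1]$ equal to one on $(-\infty,0]$ and zero on $[1/2,\infty)$. Put
\[
\chi=\chi_0\big(\log(s/(\Lambda k))\big)\,\chi_0(g-g(0)-\Lambda).
\]
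The absolute values of its first and second partial derivatives sum to at most $C$, and they vanish outside $E$. On its support, $s\le2\Lambda k$. There \eqref{positive} gives $u_\tau>0$ and $\sum_{i=0}^d|\partial_i\log u_\tau|\le k+4s\le1/\eta$. The product rule yields
\[
|(\partial_\tau-\mathcal L)(\chi u_\tau)|\le Cu_\tau\,1_{E\cap\{s\le2\Lambda k\}} .
\]
Let $\widetilde p_\tau(y)=I^{-1}\int\chi u_\tau\,dy_0$. It is nonnegative and has the required support. The integrand and its derivatives are $O(e^{ky_0})$ as $y_0\to-\infty$. Therefore $\widetilde p_\tau$ is smooth, and the $\partial_0$ terms of $\mathcal L$ integrate to zero.

By \eqref{flowtail}, both the left side of \eqref{flow} for $\widetilde p_\tau$ and $|\int\widetilde p_0-1|$ are at most $\delta=C(4e)^ke^{-\Lambda k/4}$. Choose $\Lambda$ so that $\delta\le e^{-k}/4$ for all $k\ge1$. The mass of $\widetilde p_\tau$ has derivative bounded by $\delta$ and so is at least $1/2$. Dividing by the mass gives probability densities with error at most $4\delta$.
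\end{proof}

Let $\Sigma,\Sigma^*$ be covariance matrices and $G^\tau\sim N(0,(1-\tau)\Sigma+\tau\Sigma^*)$. Take finitely many independent vectors $Y_b^\tau$, with the densities of Lemma~\ref{lem:flow} for matrices $B_b$ and parameters $k_b$. Let $\Psi_b$ be deterministic matrices and $\psi$ a smooth compactly supported function. Gaussian interpolation, \eqref{flow}, and two integrations by parts give
\begin{equation}\label{interp}
\Big|\frac d{d\tau}\E\psi\Big(G^\tau+\sum_b\Psi_bY_b^\tau\Big)\Big|
\le\|\psi\|_\infty\sum_be^{-k_b}+C_\psi\Big|\Sigma-\Sigma^*-\sum_b\Psi_bB_b\Psi_b^\top\Big|,
\end{equation}
where $C_\psi$ depends only on the Hessian of $\psi$. Take a single block with $\Psi$ the identity and $B=\Sigma-\Sigma^*$. Integration over $\tau\in[0,1]$ proves Theorem~\ref{thm:compare}. \qed

\subsection{Proof of Theorem~\ref{thm:main}}
\begin{lem}[Comparison on the line]\label{lem:line}
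Let $Z,Z^*$ have kernels $K,K^*\in\cK$ with $\|K-K^*\|_\infty\le\eta$, where $0<\eta\le1/2$, and let $T\ge3$. There are random continuous functions $V,V^*$ such that $\TV(Z+V,Z^*+V^*)\le C/T$ on $C(\R)$ and
\[
|V(t)|,\ |V^*(t)|\le C\big\{\sqrt{\eta\log(T+|t|)}\,\log^3(1/\eta)+\eta^{\gamma/5}\big\},\qquad t\in\R.
\]
The constant depends only on $A$ and $\gamma$.
\end{lem}

\begin{proof}
Put $\Delta=K-K^*$. Take a smooth even dyadic partition of unity $\varphi_l(u)=\varphi(2^{-l}u)$, $l\in\mathbb Z$, on $\R\setminus\{0\}$, with $\varphi$ supported in $\{1/2\le|u|\le2\}$. Define
\[
\Delta_l=\{\Delta-\Delta(0)\}\varphi_l\ \ (l<0),\quad
\Delta_0=\Delta\varphi_0+\Delta(0)\Big(1-\sum_{l\ge0}\varphi_l\Big),\quad
\Delta_l=\Delta\varphi_l\ \ (l>0).
\]
Then $\Delta=\sum_l\Delta_l$, each $\Delta_l$ is supported in $\{|u|\le2^{l+1}\}$, and $\|\Delta_l\|_\infty\le2\eta$. With $a_l=\min(1,2^l)$ and $D_l=\max(1,2^l)$, conditions (K1) and (K2) give
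\[
\|\Delta_l\|_\infty+a_l^2\|\Delta_l''\|_\infty\le C2^{-\gamma|l|}/D_l .
\]
For $j\ge0$, let $P_{l,j}$ be the piecewise bilinear interpolant of $(t,s)\mapsto\Delta_l(t-s)$ on the grid $(a_l2^{-j}\mathbb Z)^2$. Set $P_{l,-1}=0$. In terms of the hat functions $\phi_i$ of that grid,
\[
(P_{l,j}-P_{l,j-1})(t,s)=\sum_{i,i'\in\mathbb Z}\phi_i(t)B^{l,j}_{ii'}\phi_{i'}(s).
\]
The matrix $B^{l,j}$ is symmetric and vanishes when $|i-i'|>d_{l,j}:=6\cdot2^jD_l$. By the usual interpolation error bound, its entries are at most
\[
\eta_{l,j}=C\min\{\eta,\ 4^{-j}2^{-\gamma|l|}/D_l\}
\]
in absolute value. These differences sum absolutely and uniformly to $\Delta(t-s)$.

Assign the entry $(i,i')$ to the block $b=\lfloor\min(i,i')/d_{l,j}\rfloor$. This writes $B^{l,j}$ as a sum of symmetric matrices on the index intervals $[bd_{l,j},(b+2)d_{l,j})$. Every index lies in two such intervals. Put $q=j+|l|$ and apply Lemma~\ref{lem:flow} to each block with
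\[
k_{l,j,b}=2d_{l,j}+q+2\log(T+|b|),\qquad\text{so that}\quad\sum_{l,j,b}e^{-k_{l,j,b}}\le C/T .
\]
Take the resulting vectors $Y^\tau_{l,j,b}$ independent, and define
\[
V^\tau(t)=\sum_{l,j,b}\sum_i\phi_i(t)\,Y^\tau_{l,j,b,i},
\]
using the hat functions of the grid $(l,j)$ in each term.

The hat functions are nonnegative and sum to one. A block contributing at time $t$ has $|b|\le2^q|t|+3$. Moreover,
\[
\eta_{l,j}\le C\min(\eta,2^{-\gamma q}),\quad
\eta_{l,j}d_{l,j}\le C\min(\eta2^q,2^{-\gamma q}),\quad
\log(4d_{l,j})\le C(1+q).
\]
There are $2q+1$ pairs $(l,j)$ for each $q$. Hence the series converges locally uniformly, and
\[
|V^\tau(t)|\le C\sum_{q\ge0}(1+q)^2\Big\{\sqrt{\min(\eta,2^{-\gamma q})\log(T+|t|)}
+\sqrt{(1+q)\min(\eta2^q,2^{-\gamma q})}\Big\}.
\]
Split each sum where the two terms of its minimum agree. The first is at most $C\sqrt{\eta\log(T+|t|)}\log^3(1/\eta)$. The second is at most $C\eta^{\gamma/(2+2\gamma)}\log^{5/2}(1/\eta)\le C\eta^{\gamma/5}$.

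Fix finitely many times, and apply \eqref{interp} to the finitely many contributing blocks with $q\le Q$. Integrate in $\tau$ and let $Q\to\infty$ with $\psi$ fixed. The last term in \eqref{interp} tends to zero. Thus all finite-dimensional distributions of $Z+V^0$ and $Z^*+V^1$ are within $C/T$ in total variation. The paths are continuous, since kernels in $\cK$ are H\"older continuous, so the bound holds on $C(\R)$.
\end{proof}

Apply the lemma to $\mathcal DK_n,\mathcal DK_n^*$ with $T=T_n$. Take for $\eta$ the maximum of their distance and $(\log T_n)^{-2}$. By \eqref{close}, both random functions are bounded by $o(1)\{\log(T_n+|t|)/\log T_n\}^{1/2}$.

Now apply the filter $Sf(t)=\int_0^\infty e^{-s}f(t-s)\,ds$ to both processes $\nu$ times. This cannot increase total variation. Each application divides a spectral measure by $1+\lambda^2$, so the Gaussian parts acquire the kernels $K_n,K_n^*$. Since $(Sf)'=f-Sf$, the filtered drifts and their first $\nu$ derivatives tend to zero uniformly on $[0,T_n]$.

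Finally, use \eqref{anchor}. The corrections have the same smallness, because the spectral representation bounds the first $\nu$ derivatives of $K_n$ by $\mathcal DK_n(0)\le A$, and likewise for $K_n^*$. \qed

\subsection{Proof of Theorem~\ref{thm:risk}: upper bound}
Let $x_r$ be the largest zero of $H_{r+1}$. We use $1<x_r\le2\sqrt r$ for $r\ge2$ and $x_r\sim2\sqrt r$; see Szeg\H{o}~\cite{sz}. Let $\xi$ be standard normal. We also use hypercontractivity: $\|Q(\xi)\|_8\le7^{r/2}\|Q(\xi)\|_2$ for polynomials of degree $r$; see Janson~\cite{jan}.

\begin{lem}[Hermite roots]\label{lem:root}
Let $Y_i=b_i+G_i$, $1\le i\le n'$, where the $b_i\in[-L,L]$ are deterministic and $G$ is centered Gaussian with common variance $v\le A$. Suppose $\max_i\sum_{i'}|\Cov(G_i,G_{i'})|\le n'A/N$. Let $r\ge2$, $s=L^2/(x_r-1)^2\le A$, and $0<\delta\le1$. Then
\[
\P\{\widehat v_r(Y)\notin[v-\delta s,\,v+s]\}\le N^{-1}\{CA/(\delta s)\}^{2r}.
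\]
\end{lem}

\begin{proof}
For $|a|\le s$ and $j\le r$, the generating function gives
\[
H_{2j}(Y_i;v+a)=\sum_{l=0}^{2j}\binom{2j}lH_{2j-l}(b_i;a)H_l(G_i;v).
\]
Terms of different order $l$ are orthogonal, and $\E H_l(G_i;v)H_l(G_{i'};v)=l!\,\Cov(G_i,G_{i'})^l$. Since $H_l(b;a)=\E(b+\sqrt{-a}\,\xi)^l$ and $\|\xi\|_{2r}\le\sqrt r$, we have $|H_l(b_i;a)|\le(3\sqrt{rs})^l$ for $l\le2r$. Using $\binom{2j}ll!\le(2j)^l$ and $(2j-1)!!\ge(2j/e)^j$, we obtain
\begin{equation}\label{var}
\Var M_j(v+a)\le\frac{(9rs+2jA)^{2j}}{N\{(2j-1)!!\}^2}\le N^{-1}e^{9r}(eA)^{2j}.
\end{equation}

The same representation gives $\E M_j(v-\delta s)\ge(\delta s)^j$. By Chebyshev's inequality, $M_j(v-\delta s)>0$ for all $j\le r$, outside an event of the stated size. With $M_0=1$ we have $M_j'=-jM_{j-1}$. Positivity therefore extends by induction to all $u\le v-\delta s$, and $\widehat v_r\ge v-\delta s$.

For the other side we use the Hermite analogue of a polynomial from coding theory, due to McEliece et al.~\cite{mrrw}. Put $Q(x)=H_{r+1}(x)/(x-x_r)$ and
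\[
p(x)=(x-x_r+1)Q(x)^2=H_{r+1}(x)Q(x)+Q(x)^2=\sum_{l=0}^{2r+1}c_lH_l(x).
\]
By the Christoffel--Darboux formula, $Q$ is a positive multiple of $\sum_{l\le r}H_l(x_r)H_l/l!$, whose coefficients are positive. Products of Hermite polynomials have nonnegative Hermite coefficients. Hence all $c_l\ge0$, and $c_0=\E Q(\xi)^2$. By Cauchy--Schwarz and hypercontractivity,
\[
\sum_{j=1}^rc_{2j}(2j-1)!!\le\sqrt r\,\|p(\xi)\|_2\le C^rc_0 .
\]
We have $p\le0$ on $(-\infty,x_r-1]$, which contains all points $\pm b_i/\sqrt s$. Averaging over these points gives
\[
c_0+\sum_{j=1}^rc_{2j}(2j-1)!!\,s^{-j}\,\E M_j(v+s)\le0 .
\]
Thus $\E M_j(v+s)\le-C^{-r}s^j$ for some $j\le r$. A second use of \eqref{var} finishes the proof.
\end{proof}

Write $T=T_n$, $r=r_n$, and $x=L_n^{-2}\log T\to\infty$. Then
\begin{equation}\label{scales}
T=x^{\kappa_n},\qquad\eps_n=\frac{\log x}{2x}\ge\frac c{\log T},\qquad\kappa_n\ge\frac{c\log T}{\log\log T}.
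\end{equation}
By (K1), Lemma~\ref{lem:root} applies to $Y^\pm$ with $v=\{K(0)\pm K(u_l)\}/2$, $N=cT$, and $s\sim\eps_n$. Since $x^{2r}\le T$, its exceptional probability is at most $C(C_\delta/\log x)^{2r}\le e^{-r}$ for large $n$. Off the two exceptional events, $|\widehat K_n(u_l)-K(u_l)|\le(1+\delta)s$.

The number of lags is bounded by a power of $\log T$. Between consecutive lags, $K$ varies by $O(\eps_n^2+h_n^\gamma)=o(\eps_n)$. Beyond $1/\eps_n$ it is $O(\eps_n^{1+\gamma})$. A union bound proves \eqref{tail}, because $\delta$ is arbitrary. The loss is at most $2A$, so the risk bound follows. \qed

\subsection{Proof of Theorem~\ref{thm:risk}: lower bound}
Moment matching is a standard tool for independent data \cite{kot,wy}. In continuous time several coefficients contribute to each value of the drift, and bounding them separately loses the constant. We impose a joint bound on overlapping windows.

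\begin{lem}[Locally bounded sequences with Gaussian moments]\label{lem:cluster}
Fix an integer $D\ge1$ and $\delta\in(0,1)$. For all large integers $k$ and all $N\ge2$, there is a random $y\in(\R^D)^N$ with standard Gaussian moments up to total degree $k$ and
\[
|y_i|^2+|y_{i+1}|^2\le2(1+\delta)^2k,\qquad1\le i<N.
\]
If $\zeta$ is an independent standard Gaussian vector and $0<\rho<1$, the $\chi^2$ divergence of $\rho y+\sqrt{1-\rho^2}\,\zeta$ from $\zeta$ is at most $\exp(N\rho^{2k})-1$.
\end{lem}

\begin{proof}
Let $\Phi$ denote standard Gaussian measure in any dimension, and put $R^2=2(1+\delta)k$. Call site $i$ small if $|y_i|\le\delta R$, with indicator $\sigma_i$. Let $\mathcal B_l$ be the set of configurations of $l$ sites with no small site and total norm greater than $R$. Let $\mathcal G_l$ be the set of configurations of $l$ sites in which no interval $I$ has $y_I\in\mathcal B_{|I|}$. The required window bound holds on $\mathcal G_N$.

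\emph{Step 1: a restricted range inequality.}
For some $\vartheta=\vartheta_k\to0$ and all polynomials $p$ of degree at most $k$,
\begin{equation}\label{range}
\int_{\mathcal B_l}|p|\,d\Phi\le\vartheta^l\int|p|\,d\Phi,\qquad l\ge1.
\end{equation}
This is an inequality of Mhaskar--Saff type~\cite{ms}. To prove it, let $f(x)=P(x)e^{-x^2/2}$ with $\deg P\le q$. The recurrences for Hermite functions bound $\|xf\|_2$ and $\|f'\|_2$ by $\sqrt{2q+2}\,\|f\|_2$. Suppose $2q\le(1-2c)a^2$ and $j=\lfloor ca^2/2\rfloor\ge1$. Then $\|f\|_\infty^2\le\|f\|_2\|f'\|_2\le a\|f\|_2^2$, so $\|f\|_2\le\sqrt a\,\|f\|_1$. By Cauchy--Schwarz,
\[
\int_{|x|>a}|f|\le\sqrt{2a}\,a^{-j}\|x^jf\|_2\le\sqrt2\,a(1-c)^{j/2}\|f\|_1 .
\]
In polar coordinates, apply this to $P(x)=x^{lD-1}p(xe)$ for unit vectors $e$, with $a^2=R^2\max(1,l\delta^2)$. Here $\mathcal B_l\subset\{|y|>a\}$, and
\[
2(k+lD)/a^2\le(1+\delta)^{-1}+2D/(\delta R)^2
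\]
stays below a constant less than one for large $k$. The resulting factor is at most $e^{-c'a^2}\le e^{-c'\delta^2R^2l}$, which proves \eqref{range}.

\emph{Step 2: moving bad mass.}
Let $a_j$ be the integral of $|p|$ over the configurations whose first $j$ sites lie in $\mathcal G_j$. By Fubini's theorem and \eqref{range},
\[
a_{j-1}-a_j\le\sum_{i=1}^j\vartheta^ia_{j-i}.
\]
Induction gives $a_j\ge a_{j-1}/2$ when $\vartheta\le1/4$. Hence $|\int_{\mathcal B_l}p\,d\Phi|\le(2\vartheta)^l\int_{\mathcal G_l}|p|\,d\Phi$. By the Hahn--Banach theorem, there is $w_l$ vanishing outside $\mathcal G_l$, with $|w_l|\le(2\vartheta)^l$, such that $u_l=w_l-1_{\mathcal B_l}$ is orthogonal in $L^2(\Phi)$ to all polynomials of degree at most $k$. Also $\|u_l\|_2\le(3\sqrt\vartheta)^l$.

\emph{Step 3: the density.}
For $S\subset\{1,\ldots,N\}$, let $\partial S$ be the set of sites outside $S$ adjacent to it. Define
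\[
F(y)=\sum_SF_S(y),\qquad F_S(y)=\prod_{i\in\partial S}\sigma_i\prod_Iu_{|I|}(y_I),
\]
where $I$ runs over the maximal intervals of $S$, and $F_\emptyset=1$. Every other term is orthogonal to polynomials of degree at most $k$. Thus $F\,d\Phi$ has mass one and the required moments.

We can view $F$ as a sum over families of disjoint nonadjacent intervals, with weights $z_I=u_{|I|}(y_I)\prod_{i\in\partial I}\sigma_i$. If $y\notin\mathcal G_N$, some maximal run $I_0$ of nonsmall sites has norm greater than $R$, and $z_{I_0}=-1$. Any other interval meeting or adjacent to $I_0$ has weight zero. Indeed, either it has a boundary site in $I_0$, or it contains $I_0$ together with a small site and so lies in neither $\mathcal B$ nor $\mathcal G$. Therefore $F$ contains the factor $1+z_{I_0}=0$.

If $y\in\mathcal G_N$, then $|z_I|\le(2\vartheta)^{|I|}$ for every $I$. The sums $F^{(j)}$ over families within $\{1,\ldots,j\}$ satisfy
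\[
F^{(j)}=F^{(j-1)}+\sum_{i=1}^jz_{[j-i+1,j]}F^{(j-i-1)},\qquad F^{(0)}=F^{(-1)}=1.
\]
For $\vartheta\le1/12$, induction gives $F^{(j)}\ge F^{(j-1)}/2>0$. So $F$ is a probability density carried by $\mathcal G_N$.

\emph{Step 4: adding noise.}
The noisy vector has $\Phi$-density $UF$, where $Uf(x)=\E f(\rho x+\sqrt{1-\rho^2}\,\zeta)$. The operator $U$ acts site by site and multiplies Hermite components of degree $j$ by $\rho^j$. Hence $\|UF_S\|_2\le\rho^k(3\sqrt\vartheta)^{|S|}$ for $S\ne\emptyset$.

The inner product $\langle UF_S,UF_{S'}\rangle$ factors over the maximal intervals $J$ of $S\cup\partial S\cup S'\cup\partial S'$. A factor vanishes unless both $S$ and $S'$ meet $J$. Otherwise its absolute value is at most $\rho^{2k}(3\sqrt\vartheta)^{|J|/3}$, because $|J|\le3(|S\cap J|+|S'\cap J|)$. There are at most $4^{|J|}$ choices of $(S\cap J,S'\cap J)$. Taking the product over all intervals $J$, we obtain for small $\vartheta$
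\[
\|UF\|_2^2\le\prod_J\big\{1+\rho^{2k}4^{|J|}(3\sqrt\vartheta)^{|J|/3}\big\}\le\exp(N\rho^{2k}).\qedhere
\]
\end{proof}

Let $\phi\ne0$ be a real even Schwartz function whose Fourier transform is supported in $(-2\pi,2\pi)$. Put $W_t(y)=\sum_{j\in\mathbb Z}y_j\phi(t-j/2)$. For independent standard normal coefficients $\zeta_j$, Poisson summation shows that $W(\zeta)$ is stationary with kernel $J=2\phi*\phi$.

Fix $\delta_0\in(0,1)$ and let $\eta=(1-\delta_0)\eps_n/J(0)$. We claim that if $K\in\cK$ and $K-J$ is a covariance, then some prior on $\cM_n(L_n)$ brings the data law under $K$ within $o(1)$ of the driftless law under $K+\eta J$, uniformly in $K$.

Take $k=\lceil(1+\delta)\kappa_n\rceil$. Cover the indices $|j|\le4T$ by $N=O(T)$ consecutive groups of $D$ indices, and draw these coefficients $y_j$ from Lemma~\ref{lem:cluster}. Let the other $y_j$ be independent standard normal. Write $Z$ as $W(\zeta)$ plus an independent process with kernel $K-J$. Then
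\[
\zeta+\sqrt\eta\,y=\sqrt{1+\eta}\,\big(\rho y+\sqrt{1-\rho^2}\,\zeta\big),\qquad\rho^2=\eta/(1+\eta).
\]
By \eqref{scales}, $N\rho^{2k}\le Cx^{\kappa_n}(C\log x/x)^{(1+\delta)\kappa_n}\to0$. So $Z+\sqrt\eta\,W(y)$ is within $o(1)$ of the desired law.

For $t\in[0,T]$, the indices with $|j-2t|\le D/3$ lie in two adjacent groups. By Cauchy--Schwarz they contribute at most $(1+\delta)\sqrt{2kJ(0)}$ to $|W_t(y)|$. Choose $D$ so large that the sum of $|\phi(t-j/2)|$ over the other indices is at most $\delta\sqrt{J(0)}$. The Gaussian coefficients, which have $|j|>4T$, contribute $o_P(1)$ uniformly on $[0,T]$. Also $\E W_0(y)^2=J(0)$. Therefore $m=\sqrt\eta\{W(y)-W_0(y)K/K(0)\}$ satisfies
\[
\sup_{[0,T]}|m|\le\{\sqrt{1-\delta_0}\,(1+\delta)^{5/2}+o_P(1)\}L_n .
\]
For small $\delta$, we have $m\in\cM_n(L_n)$ with probability tending to one. Conditioning on this event and using \eqref{anchor} proves the claim.

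Choose two such kernels $J_+,J_-$, with spectra concentrated near $0$ and near $\pm\pi$, so that $\pm J_\pm(1)\ge(1-\delta_0)J_\pm(0)$. Scale them so that $K_0-J_\pm$ are covariances. With the corresponding $\eta_\pm$, the kernels $K_\pm=K_0+\eta_\pm J_\pm$ lie in $\cK$ for large $n$. By the claim, each can imitate the driftless law with kernel $K_0+\eta_+J_++\eta_-J_-$. Since
\[
K_+(1)-K_-(1)\ge2(1-\delta_0)^2\eps_n,
\]
the lower bound follows from \eqref{twopoint} on letting $\delta_0\downarrow0$. \qed

\subsection{Proofs of the remaining results}
For Corollary~\ref{cor:threshold}, note that $R_n$ is nondecreasing in $L$. Any $L_n=o(\sqrt{\log T_n})$ can be enlarged so that Theorem~\ref{thm:risk} applies, and then $R_n\to0$. If $L_n^2\ge c\log T_n$ along a subsequence, the lower bound applies there to smaller drift bounds for which $\eps_n$ tends to zero arbitrarily slowly. Hence $R_n(L_n)$ does not tend to zero.

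For the lower bound in Theorem~\ref{thm:modulus}, apply Theorem~\ref{thm:main} with $\nu=0$ to pairs that nearly attain $\omega(\eta_n)$, and use \eqref{twopoint}. For the upper bound, fix a sequence that is dense in $\mathcal F$ for the uniform norm. Let $\widetilde K$ be its first member within $1.4\eps_n$ of $\widehat K_n$, or a fixed member if there is none. When $\|\widehat K_n-K\|_\infty\le1.2\eps_n$, we have $\|\widetilde K-K\|_\infty\le3\eps_n$. Estimate $\theta(K)$ by $\theta(\widetilde K)$ and use \eqref{tail}.

For Corollary~\ref{cor:spec}, a difference $\Delta$ of two kernels in $\mathcal F$ with $\|\Delta\|_\infty\le\eta$ satisfies
\[
\|\Delta\|_{L^q(\R)}\le C\eta^{1-1/(\beta q)},\qquad1\le q\le2.
\]
The Hausdorff--Young inequality, together with H\"older's inequality on $[-1,1]$ when $p<2$, gives $\omega(\eta)\le C\eta^a$ in all three cases.

For the reverse bounds, take $U=c\eta^{-1/\beta}$ with $c$ small, and compare $K_0$ with $K_0+\Delta$, where
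\[
\Delta(u)=\eta\operatorname{Re}e^{-zu^2/2},\qquad
\widehat\Delta(\lambda)=\eta\sqrt{2\pi}\operatorname{Re}\{z^{-1/2}e^{-\lambda^2/(2z)}\},
\]
and $z=U^{-2}$ or $z=U^{-2}+\mathrm iU^{-1}$. For either choice, $U\ge1$, and each fixed $j\ge0$,
\[
|\Delta^{(j)}(u)|\le C_j\eta e^{-u^2/(4U^2)}\le C_j'c^\beta(1+|u|)^{-\beta}.
\]
So $K_0+\Delta$ satisfies the bounds defining $\mathcal F$.

For the first choice, $\Delta$ is a covariance, $\int\Delta\asymp\eta U$, and $\|\widehat\Delta\|_{L^p[-1,1]}\asymp\eta U^{1-1/p}$. For the second, $1/z=U^2(1-\mathrm iU)/(1+U^2)$. Hence $|\widehat\Delta(\lambda)|\le C\eta\sqrt Ue^{-\lambda^2/4}$, and $K_0+\Delta$ is a covariance for small $\eta$. On $[-1,1]$, $\widehat\Delta$ has amplitude of order $\eta\sqrt U$ and a quadratic phase whose coefficient diverges. Using $|\cos|\ge\cos^2$, its $L^1[-1,1]$ norm is at least a constant times $\eta\sqrt U$. Thus $\omega(\eta)\asymp\eta^a$, and Theorem~\ref{thm:modulus} applies. The derivative bounds show that these pairs, with $\eta=\eta_n$, satisfy the hypotheses of Theorem~\ref{thm:main} for every fixed $\nu$ after enlarging $A$. This proves the assertion about smooth drifts.

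In Corollary~\ref{cor:gauss}, both families lie in $\cK$ for large $A$. The map $(a,b)\mapsto K$ is Lipschitz in the uniform norm, and $(a,b)$ is a Lipschitz function of $(K(0),K(1))$. Hence $\omega(\eta)\asymp\eta$ for each parameter, whether or not the other is fixed. For the Gaussian kernel, $(a,b)\mapsto\mathcal DK$ is also Lipschitz for every $\nu$, with values in $\cK$ for a larger $A$. Theorem~\ref{thm:main} then supplies smooth drifts. \qed

\section{Concluding remarks}
For the short-range kernels considered here, consistent covariance estimation needs neither a drift model nor drift decay. Boundedness of the integrated drift is enough, and the limit of admissible growth is $\sqrt{\log T_n}$. The price is a logarithmic rate. In the minimax sense, the data determine the kernel to uniform accuracy $(\log T_n)^{-1+o(1)}$ and carry no finer information, even within a parametric family.

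The constant in Theorem~\ref{thm:risk} is exact, but the two resolutions in Theorem~\ref{thm:modulus} differ by a power of $\log\log T_n$. We have not determined the best such power, nor the best dependence on $d$ in Theorem~\ref{thm:compare}. Long-memory kernels are also not covered, since the condition $k\ge d$ in Lemma~\ref{lem:flow} is too costly for their distant lags.

\begin{thebibliography}{99}
\bibitem{abln} J.-M. Aza\"is, F. Bachoc, A. Lagnoux and T. M. N. Nguyen. Semi-parametric estimation of the variogram of a Gaussian process with stationary increments. arXiv:1806.03135.
\bibitem{bm} C. Butucea and C. Matias. Minimax estimation of the noise level and of the deconvolution density in a semiparametric convolution model. \emph{Bernoulli} 11 (2005), 309--340.
\bibitem{cck} V. Chernozhukov, D. Chetverikov and K. Kato. Comparison and anti-concentration bounds for maxima of Gaussian random vectors. \emph{Probab. Theory Related Fields} 162 (2015), 47--70.
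\bibitem{dl} D. L. Donoho and R. C. Liu. Geometrizing rates of convergence, II. \emph{Ann. Statist.} 19 (1991), 633--667.
\bibitem{gs} M. S. Ginovyan and A. A. Sahakyan. On the robustness to small trends of parameter estimation for continuous-time stationary models with memory. arXiv:1601.07141.
\bibitem{hd} C. C. Heyde and W. Dai. On the robustness to small trends of estimation based on the smoothed periodogram. \emph{J. Time Ser. Anal.} 17 (1996), 141--150.
\bibitem{ir} I. A. Ibragimov and Y. A. Rozanov. \emph{Gaussian Random Processes}. Springer, 1978.
\bibitem{jan} S. Janson. \emph{Gaussian Hilbert Spaces}. Cambridge University Press, 1997.
\bibitem{kkv} N. Kalton, S. V. Konyagin and L. Vesel\'y. Delta-semidefinite and delta-convex quadratic forms in Banach spaces. \emph{Positivity} 12 (2008), 221--240.
\bibitem{ks} T. Kim and B. Sen. Empirical Bayes estimation and inference via smooth nonparametric maximum likelihood. arXiv:2603.27843.
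\bibitem{kot} S. Kotekal. Variance estimation in compound decision theory under boundedness. \emph{Adv. Neural Inf. Process. Syst.} 37 (2024).
\bibitem{lin} B. G. Lindsay. Moment matrices: applications in mixtures. \emph{Ann. Statist.} 17 (1989), 722--740.
\bibitem{mat} C. Matias. Semiparametric deconvolution with unknown noise variance. \emph{ESAIM Probab. Stat.} 6 (2002), 271--292.
\bibitem{mrrw} R. J. McEliece, E. R. Rodemich, H. Rumsey and L. R. Welch. New upper bounds on the rate of a code via the Delsarte--MacWilliams inequalities. \emph{IEEE Trans. Inform. Theory} 23 (1977), 157--166.
\bibitem{ms} H. N. Mhaskar and E. B. Saff. Extremal problems for polynomials with exponential weights. \emph{Trans. Amer. Math. Soc.} 285 (1984), 203--234.
\bibitem{ss} A. D. Scott and A. D. Sokal. The repulsive lattice gas, the independent-set polynomial, and the Lov\'asz local lemma. \emph{J. Stat. Phys.} 118 (2005), 1151--1261.
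\bibitem{s25} Y. Shimizu. M-estimation for Gaussian processes with time-inhomogeneous drifts from high-frequency data. arXiv:2508.01164.
\bibitem{s26} Y. Shimizu. Local increment inference for time-inhomogeneous drift in Gaussian processes. arXiv:2606.05681.
\bibitem{sz} G. Szeg\H{o}. \emph{Orthogonal Polynomials}, 4th ed. American Mathematical Society, 1975.
\bibitem{wy} Y. Wu and P. Yang. Optimal estimation of Gaussian mixtures via denoised method of moments. \emph{Ann. Statist.} 48 (2020), 1981--2007.
\end{thebibliography}

\end{document}
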